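# Stable ALS Need Not Have a Cost Function: Prescribed Flows in Matrix and Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable alternating least squares method SALSA of Grasedyck and Krämer penalizes each microstep with the singular values of the current iterate. Its authors suspected that it may not minimize any global cost function, and left its convergence open. We confirm this suspicion in a strong form. For every continuous vector field that points into the unit ball of $\mathbb R^3$, we construct a noise-free matrix completion problem on which the sweeps follow this field up to a prescribed tolerance. This holds for all small regularization parameters and an open set of rank-two starting points. The target has rank one and is the only completion of that rank. The sampling set is one entry short of being regular, whereas regular sampling sets do admit a cost function. In particular, there is a problem on which no lower semicontinuous function decreases strictly along the sweeps, and on which bounded iterates fail to converge whenever the small parameters satisfy $\sum_k\omega_k^2=\infty$. For tensors of order three we obtain the same dynamics on underdetermined problems of TT-rank $(2,2)$. This covers SALSA and every stable variant whose penalty weights are smooth positive functions of the singular values adjacent to the updated core.

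**Keywords.** tensor completion, TT, ALS, SALSA, stability, Lyapunov function, non-convergence, von Staudt construction

**AMS subject classifications.** 15A69, 15A83, 37N30, 65F22, 90C26

## 1 Introduction

A microstep of alternating least squares (ALS) can jump when a singular value of the iterate reaches zero. Grasedyck and Krämer [5] call a method *stable* if its microsteps are continuous across such changes of rank, and they prove that their regularized method SALSA is stable. In [5, Remark 3.10] they observe that SALSA may not correspond to any global cost function, and they defer convergence results to later work. We show that their stability theorem cannot be extended to a general descent or convergence theorem. We begin with matrices and then show that for tensors of order three, other local filters do not help.

### 1.1 Cost Functions through the Example of Matrix Completion

Let $M\in\mathbb R^{n\times n}$ be known on a sampling set $P$ with $d_i\ge1$ entries in row $i$ and $d_j'\ge1$ entries in column $j$. We write $\rho(A):=\|A-M\|_P$ for the Euclidean norm of the residual on $P$. Let $A=XY^T$ lie in the manifold $\mathcal T$ of matrices of rank $r$, and let $x_i,y_j\in\mathbb R^r$ be the rows of $X,Y$. With $h=\omega^2/(2n)$, one SALSA sweep $\mathcal S_h$ consists of the microsteps

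$$
\begin{aligned}
x_i^+&=\operatorname*{argmin}_x\sum_{j:(i,j)\in P}(x\cdot y_j-M_{ij})^2+h\,d_i\,x^T(X^TX)^{-1}x,\\
y_j^+&=\operatorname*{argmin}_y\sum_{i:(i,j)\in P}(x_i^+\cdot y-M_{ij})^2+h\,d_j'\,y^T(Y^TY)^{-1}y .
\end{aligned}\tag{1.1}
$$

The result does not depend on the factorization. Making the fixed factor orthonormal in each microstep gives [5, Algorithm 1], apart from a lower limit on the singular values, which we treat in Section 3.4. As in [5], an iterate has the *iTRIP* if its microstep problems for $h=0$ have unique solutions.

**Definition 1.1 (Cost function).** A *cost function* for $\mathcal S_h$ is a lower semicontinuous $\mathcal E:\mathcal T\to\mathbb R$ with $\mathcal E(\mathcal S_hA)<\mathcal E(A)$ whenever $\mathcal S_hA\in\mathcal T\setminus\{A\}$. It may depend on $M$, $P$ and $h$.

**Example 1.2 (Regular sampling).** Call $P$ *regular* if all $d_i$ and $d'_j$ equal one number $D$. Then

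$$\mathcal E(A)=\rho(A)^2+hD\log(\sigma_1^2\cdots\sigma_r^2)$$

is a cost function. Indeed, $\sigma_1^2\cdots\sigma_r^2=\det(X^TX)\det(Y^TY)$, and $\log\det$ is concave. Up to a constant, each microstep therefore minimizes a strictly convex majorant of $\mathcal E$ that touches it at the current iterate. This is the standard log-det argument [3, 8, 11].

One missing sample can change the behavior completely. From now on $\mathcal T$ consists of matrices of rank two or of tensors of TT-rank $(2,2)$. Let $\mathbb B\subset\mathbb R^3$ be the closed unit ball. A continuous field $v:\mathbb B\to\mathbb R^3$ is *inward* if $v(t)\cdot t<0$ for $|t|=1$.

**Definition 1.3 (Simulation).** The sweeps *simulate $v$ up to* $\mathrm{tol}>0$ if there are an open set $\mathcal W$ with compact closure in $\mathcal T$, a continuous map $t:\overline{\mathcal W}\to\mathbb B$, and constants $\kappa,\bar h,\vartheta,C>0$, $\lambda\in(0,1)$ with the properties below. For $0<h\le\bar h$, an *$h$-step* from $A$ is any $A'\in\mathcal T$ with $\|A'-\mathcal S_hA\|_F\le\vartheta(\rho(A)+h)$.

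1. On $\overline{\mathcal W}$, the iTRIP holds and $\mathcal S_h$ is continuous. Every value $|t|<1$ is attained at some $A\in\mathcal W$ with $\rho(A)=0$.
2. Every $h$-step $A'$ from $A\in\mathcal W$ lies in $\mathcal W$, and $\rho(A')\le\lambda\rho(A)+Ch$.
3. If $A_0\in\mathcal W$ and each $A_{k+1}$ is an $h_k$-step from $A_k$, then $t_k=t(A_k)$ satisfies, for all $N$,

$$\sum_{k<N}\big|t_{k+1}-t_k-\kappa h_k\,v(t_k)\big|\le\mathrm{tol}\,\Big(1+\kappa\sum_{k<N}h_k\Big).\tag{1.2}$$

The sweeps then act as an inexact Euler method for $\dot t=v(t)$, and the regularization parameter only sets the step size. Our results are the following.

- Every inward field is simulated on a matrix problem whose target is the unique rank-one completion, and whose sampling set is regular up to one missing entry (Theorem 3.3). After scaling and a cutoff, this includes any bounded part of a flow in $\mathbb R^3$, such as the Lorenz attractor.
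- For a suitable field, there is no cost function for any small $h$. From an open set of starting points, the iterates then fail to converge for every sequence of small parameters with $\sum h_k=\infty$ (Lemma 2.3, Corollary 3.4).
- For order three, the same dynamics occur on underdetermined problems, both for SALSA and for every stable local filter method (Theorem 4.4).

### 1.2 Relation to Other Convergence and Universality Results

Local convergence of unregularized ALS in the TT format is analyzed in [14] through its linearization, a block Gauss–Seidel iteration. We use the same linearization. The closest positive results are Krämer's [8], who relates SALSA to iteratively reweighted least squares [11] and derives alternating methods that decrease a log-det objective. Those methods use weights from all matricizations, and the weights do not depend on the sampling set. Their descent property therefore does not settle the question in [5].

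Powell's cycling examples for coordinate descent [12] concern a method that has a cost function. So does the result of Razin and Cohen [13] that norms do not explain the implicit bias of gradient flow in matrix factorization. Here we exclude every lower semicontinuous cost function.

Our tools have classical sources. The reduction of a perturbed iteration to a drift along its equilibria follows the ideas of Fenichel [4] and Katzenberger [7], used for stochastic gradient descent in [9]. Computing with incidences is due to von Staudt and underlies Mnëv's theorem [10]; see [2] for the infinitesimal theory. Lemma 2.4 is an elementary relative of Darboux's normal form. Universality results for other dynamics appear in [1, 15].

**Outline.** Section 2 derives the drift and explains how to prescribe it. Section 3 contains the matrix construction, including rank adaption. Section 4 treats tensors.

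## 2 Drift along Exact Completions

### 2.1 The Force Form

Let $z=(z_1,\dots,z_d)$ be the factors or cores of $A=\tau(z)\in\mathcal T$. The map $\tau$ is a submersion onto $\mathcal T$. Its fibers are the orbits of the *gauge* group, which inserts a matrix and its inverse between adjacent cores [6]. Put $F(z)=(\tau(z)-M)|_P$, with Jacobian $J=(J_1,\dots,J_d)$.

We consider sweeps that, for $\mu=1,\dots,d$, replace $z_\mu$ by the minimizer $\tilde z_\mu$ of

$$\|F(z_1,\dots,\tilde z_\mu,\dots,z_d)\|^2+h\langle\tilde z_\mu,Q_\mu(z,h)\tilde z_\mu\rangle .$$

Here $Q_\mu$ is smooth, symmetric and positive semidefinite, and the penalty is gauge invariant. The *force form* $\alpha$ and the *Gauss–Seidel form* $B$ are

$$\alpha_z(\xi)=\sum_\mu\langle Q_\mu(z,0)z_\mu,\xi_\mu\rangle,\qquad B_z(\zeta,\xi)=\sum_{\nu\le\mu}\langle J_\nu\zeta_\nu,J_\mu\xi_\mu\rangle .$$

Note that

$$2B(\zeta,\zeta)=\|J\zeta\|^2+\sum_\mu\|J_\mu\zeta_\mu\|^2.\tag{2.1}$$

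**Definition 2.1 (Clean family and drift).** A smooth family $z(u)$, with $u$ in an open subset of a Euclidean space, is *clean* if

- $F(z(u))=0$ and $A(u)=\tau(z(u))$ is an embedding into $\mathcal T$,
- every $J_\mu$ is injective at $z(u)$,
- $\ker J$ is spanned by the vectors $\partial z/\partial u_i$ and the gauge directions.

By (2.1) there is a unique $\zeta\in\ker J$ with $B(\zeta,\xi)=-\alpha(\xi)$ for all $\xi\in\ker J$. Its $u$-component $V(u)$ is the *drift*.

**Lemma 2.2 (The sweeps follow the drift).** Consider a clean family with $u=(t,c)$, defined near $K=\{\psi_1\le1,\ \psi_2\le1\}$. Here $\psi_1=|t|^2$ with $t\in\mathbb R^3$, and $\psi_2$ is a positive definite quadratic form in $c$. (The variable $c$ may be absent.) Suppose that $d\psi_i(V)<0$ on $K\cap\{\psi_i=1\}$ for each $i$, and that $|V_t/\kappa-v(t)|\le\mathrm{tol}/2$ on $K$ for some $\kappa>0$. Then the sweeps simulate $v$ up to $\mathrm{tol}$.

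*Proof. 1. Linearization.* The sweep is smooth in $(z,h)$ near $(z(u),0)$, and it fixes $z(u)$ for $h=0$. Write its derivative as $(e,h)\mapsto e+\Delta$. The linearized normal equations are $J_\mu^T(Je+\sum_{\nu\le\mu}J_\nu\Delta_\nu)+hQ_\mu z_\mu=0$, that is,

$$B(\Delta,\xi)=-\langle Je,J\xi\rangle-h\,\alpha(\xi)\quad\text{for all }\xi.\tag{2.2}$$

For $h=0$, equations (2.1) and (2.2) give

$$\|J(e+\Delta)\|^2=\|Je\|^2-\sum_\mu\|J_\mu\Delta_\mu\|^2.$$

In this case $\Delta$ is linear in $Je$, and taking $\xi=e$ shows that it vanishes only if $Je=0$. So $\|Je\|$ contracts by a factor below one, uniformly for $u\in K$.

Let $\Pi$ be the projection onto $\ker J$ along $\{e:B(e,\ker J)=0\}$, and let $\ell_u(e)$ be the $u$-component of $\Pi e$. By (2.2), $\ell_u(\Delta)=hV(u)$. Since $\ell_u$ vanishes on gauge directions, it is defined on the tangent space of $\mathcal T$.

A tubular neighborhood with fibers tangent to $\ker\ell_u$ gives a smooth map $A\mapsto u(A)$ with $u(A(u))=u$ and derivative $\ell_u$ along the family. The linearized residual is injective on $\ker\ell_u$. In a thin tube over a neighborhood of $K$, the iTRIP therefore holds and $\|A-A(u(A))\|_F=O(\rho(A))$.

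Taylor's formula now yields constants $\lambda<1$ and $C$ with the following property. Given $\vartheta'>0$, if $\vartheta,\bar\rho,\bar h$ are small enough, then every $h$-step from a point of the tube with $u\in K$ and $\rho\le\bar\rho$ stays in the tube and satisfies

$$\rho'\le\lambda\rho+Ch,\qquad|u'-u-hV(u)|\le\vartheta'(\rho+h).\tag{2.3}$$

*2. Trapping.* Choose $b\in(0,1)$ with $d\psi_i(V)\le-b$ on $K\cap\{\psi_i\ge1-b\}$. Put $\Psi_i=\psi_i(u)+b\rho/(2C)$. Let $\mathcal W$ be the part of the tube where $\rho<\bar\rho$ and all $\Psi_i<1$. If $\psi_i(u)\ge1-b$, then

$$\Psi_i'-\Psi_i\le-\frac b2h-\frac{b(1-\lambda)}{2C}\rho+O\big(\vartheta'(\rho+h)+h^2\big)\le0$$

for small $\vartheta'$ and $\bar h$. Otherwise $\Psi_i'\le1-b+O(\bar\rho+\bar h)<1$. Moreover $\rho'<\bar\rho$ if $C\bar h<(1-\lambda)\bar\rho$. Hence all steps remain in $\mathcal W$.

*3. Summation.* By (2.3), $\sum_{k<N}\rho(A_k)\le(\bar\rho+C\sum_{k<N}h_k)/(1-\lambda)$. Summing the second inequality of (2.3) gives (1.2) for small $\vartheta'$. ∎

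### 2.2 Simulation Excludes Cost Functions

**Lemma 2.3 (Perpetual rotation).** There are a smooth inward field $v_\circ$ and $\mathrm{tol}_\circ>0$ such that, if the sweeps simulate $v_\circ$ up to $\mathrm{tol}_\circ$, the following holds after decreasing $\bar h$.

- There is a nonempty open set of starting points from which no sequence of $h_k$-steps with $\sum h_k=\infty$ converges.
- For no $h\in(0,\bar h]$ does $\mathcal S_h$ have a cost function.

*Proof.* In cylindrical coordinates $(R,\phi,t_3)$, let $\mathcal C$ be the circle $R=\frac12$, $t_3=0$. Within distance $\frac14$ of $\mathcal C$, define $v_\circ$ by $\dot\phi=1$, $\dot R=\frac12-R$, $\dot t_3=-t_3$. Extend it to a smooth inward field, with flow $\varphi_s$.

Put $s_k=\kappa\sum_{j<k}h_j$. By (1.2) and the discrete Gronwall inequality,

$$|t_k-\varphi_{s_k-s_m}(t_m)|\le C_\circ(\mathrm{tol}_\circ+\kappa\bar h)\qquad\text{if }0\le s_k-s_m\le2,$$

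where $C_\circ$ depends only on $v_\circ$. We make the right side smaller than $10^{-3}$ and require $\kappa\bar h\le1$.

Suppose that $\operatorname{dist}(t_0,\mathcal C)<10^{-3}$. The flow contracts this distance by $e^{-s}$. Induction over time windows of length between $1$ and $2$ gives $\operatorname{dist}(t_k,\mathcal C)\le3\cdot10^{-3}$ for all $k$. Since the flow rotates at unit speed,

$$|t_k-t_m|\ge\tfrac14\qquad\text{whenever }1\le s_k-s_m\le2 .$$

This proves the first claim.

For fixed $h$, choose $N$ with $1\le\kappa hN\le2$. The closure of one such orbit of $\mathcal S_h$ is compact and invariant. By continuity, $|t(\mathcal S_h^NA)-t(A)|\ge\frac14$ on it, so it contains no fixed point. A cost function would attain its minimum on this set and then decrease further, which is impossible. ∎

### 2.3 Prescribing the Force

Call a one-form $\alpha$ *flexible* at $z_0$ if $\alpha_{z_0}\ne0$ and $d\alpha_{z_0}$ is nondegenerate on some four-dimensional subspace of $\ker\alpha_{z_0}$.

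**Lemma 2.4 (Pullbacks of a flexible form).** Let $\alpha$ be a smooth one-form that is flexible at $z_0\in\mathbb R^N$, and let $\eta$ be a polynomial one-form on $\mathbb R^3$. There are polynomial maps $a,b:\mathbb R^3\to\mathbb R^N$ such that $\phi_\varepsilon=z_0+\varepsilon a+\varepsilon^2b$ satisfies

$$\phi_\varepsilon^*\alpha=\varepsilon^2\eta+O(\varepsilon^3)$$

uniformly on compact sets.

*Proof.* Integrating the third coefficient of $\eta$ in $t_3$, write $\eta=df_0+f_1\,dt_1+f_2\,dt_2$ with polynomials $f_i$. On the given subspace, centered at $z_0$, choose linear coordinates with $d\alpha_{z_0}=dp_1\wedge dq_1+dp_2\wedge dq_2$. The restriction of $\alpha$ vanishes at $z_0$, and its linear part is $p_1dq_1+p_2dq_2+dH$ for a quadratic form $H$.

Let $a(t)$ be the vector with $q_i=t_i$ and $p_i=f_i(t)$. Choose $e$ with $\alpha_{z_0}(e)=1$ and put $b=(f_0-H\circ a)e$. The coefficient of $\varepsilon$ in $\phi_\varepsilon^*\alpha$ vanishes. The coefficient of $\varepsilon^2$ is

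$$d(f_0-H\circ a)+f_1dt_1+f_2dt_2+d(H\circ a)=\eta .\qquad∎$$

Both constructions below separate the two ingredients of the drift. A few *heavy* rows and columns determine the singular values, and hence $\alpha$. Three pairs of *drivers* determine the relevant part of $B$. Many *light* rows and columns tie the heavy ones to the drivers according to $\phi_\varepsilon$.

## 3 Prescribed Flows in Matrix Completion

A vector $p\in\mathbb R^2$ will be a *point*, and a vector $q$ will stand for the *line* $\{p:p\cdot q=1\}$. If $P$ consists of incident pairs, then $(a_ib_j\,p_i\cdot q_j)_{ij}$ agrees on $P$ with the rank-one matrix $ab^T$. Two distinct lines through a point are linearly independent as vectors, and so are two distinct points on a line.

### 3.1 Drawing Small Motions

A *construction* is a finite list of points and lines, depending smoothly on $t\in\mathbb R^3$ with $|t|\le2$, together with recorded incidences. It has three parts.

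- The *frame* consists of four fixed points in general position and their six joins.
- The $k$-th *driver pair*, $k=1,2,3$, consists of a point and a line. The point depends only on $t_k$ and moves at nonzero speed along a frame line. The line joins it to a frame point off that frame line.
- Each further element is the join or meet of two earlier elements that are distinct for all $t$.

Only these defining incidences are recorded. Different entries of the list may coincide geometrically.

**Lemma 3.1 (Drawing small motions).** Let $p^1,\dots,p^{12}$ be nonzero points of norm at most $2$. There are a frame and drivers with the following property. Let $p^l(t,\varepsilon)$ be smooth, with $p^l(t,0)=p^l$ and with Taylor coefficients in $\varepsilon$ that are polynomials in $t$. For all small $\varepsilon>0$, some construction with $O(\log(1/\varepsilon))$ elements contains points within $O(\varepsilon^6)$ of the $p^l(\cdot,\varepsilon)$ in the $C^1$ norm. All its points and lines are bounded, as vectors, independently of $\varepsilon$.

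*Proof. 1. Arithmetic.* We first draw in an auxiliary projective plane with affine coordinates $(s_1,s_2)$, and encode a number $a$ as $[a]=(a,a)$. The frame points are $[0]$, $[1]$ and the ideal points of the two axes. The drivers are the points $[t_k/2]$ and the vertical lines through them.

Horizontal and vertical lines convert $[a],[b]$ into $(a,b)$ and back. The ideal point of slope one is the meet of two frame lines. The line of slope one through $(a,b)$ meets the first axis in $(a-b,0)$. The join of $[0]$ and $(1,a)$ meets the vertical through $[b]$ in $(b,ab)$. The join of $(1,0)$ and $(0,1)$ meets the diagonal in $[\frac12]$. Each of these steps uses two distinct elements for all real $a,b$. We can thus subtract, add and multiply.

*2. The targets.* Let $o=(\pi,2\pi)$ and $\chi_0(s)=\mathrm{Rot}\,(s-o)$, with a rotation for which no $\mathrm{Rot}^{-1}p^l$ lies on a coordinate axis. Expand each coordinate of $\chi_0^{-1}p^l(t,\varepsilon)$ in $\varepsilon$ and round the coefficients. Up to $O(\varepsilon^6)$ in $C^1$, it becomes an integer between $0$ and $9$ minus a polynomial in $t/2$.

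This polynomial has bounded degree, and its coefficients are dyadic with $O(\log(1/\varepsilon))$ digits. Choosing the nearest integer makes their absolute values sum to less than $1$. It can therefore be computed in $O(\log(1/\varepsilon))$ operations, with all intermediate values in $[-1,1]$. The integers are computed by additions and subtractions. A final subtraction and a conversion produce the desired point $(a,b)$.

*3. Position.* All affine points used lie in $[-10,10]^2$. Apart from the ideal line, the lines used are of three kinds:

- lines that meet $[-1,1]^2$ and are vertical or have slope in $[-1,1]$;
- lines $s_1=k$, $s_2=k$ or $s_1-s_2=k$ with an integer $|k|\le10$;
- the lines $s_1-s_2=a$, $s_1-s_2=b$, $s_1=a$, $s_1=b$, $s_2=b$ for a target $(a,b)$.

At $\varepsilon=0$ we have $0<|a-\pi|\le2$ and $0<|b-2\pi|\le2$. Since also $\pi+2<2\pi$, all these lines avoid a fixed neighborhood of $o$.

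Finally, replace $\chi_0$ throughout by its composition $\chi$ with $p\mapsto p/(1+f\cdot p)$. Here $f$ is small and not orthogonal to the images of the three ideal directions. The preceding arguments are unaffected for small $f$. The map $\chi$ sends $o$ to the origin and all points used into a bounded set. The image of the drawing is the required construction. ∎

### 3.2 The Target and the Sampling Set

Let $S,T\in SL_2(\mathbb R)$ depend on $(t,\varepsilon)$ in the manner of Lemma 3.1, with $S=T=I$ at $\varepsilon=0$. They will be specified in Section 3.3. We apply the lemma to the twelve points

$$\pm2Se_1,\qquad\pm2Se_2,\qquad T^{-T}(\pm\tfrac12e_1\pm e_2),\qquad T^{-T}(\pm e_1\pm\tfrac12e_2).$$

The approximations of the first four are the *heavy points*. Joining the other eight in pairs gives four *heavy lines*, within $O(\varepsilon^6)$ in $C^1$ of $\pm2Te_1$ and $\pm2Te_2$. Let $p_*$ and $q_*$ be the heavy elements near $2e_1$.

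Elements that are not heavy, drivers or part of the frame are *light*. By repeating steps, we give each heavy element two light parents of its own and no other incidences. We also add light copies of frame elements until there are $n_0$ points and $n_0$ lines. Let $P_0$ be the set of recorded incidences.

Put $P_1=P_0\cup\{(p_*,q_*)\}$. Form a pattern of $m\times m$ blocks of size $n_0\times n_0$ as follows. The diagonal blocks are $P_1$, the blocks $(k,k+1\bmod m)$ are its complement, and all other blocks are full. This pattern is regular with $D=(m-1)n_0$. Since $n_0=O(\log(1/\varepsilon))$, we can choose $m$ such that

$$\varepsilon^{-2}\le D\le2\varepsilon^{-2}.\tag{3.1}$$

The sampling set $P$ is this pattern with $(p_*,q_*)$ deleted from the first diagonal block. That block is thus $P_0$.

For $\delta>0$, let $M=ab^T$, with row weights $a_i$ and column weights $b_j$ given by

| heavy | frame | driver | light | outside the first block |
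|---|---|---|---|---|
| $1$ | $\delta$ | $\delta^2$ | $\delta^5$ | $0$ |

For small $c=(c_1,c_2)\in\mathbb R^2\times\mathbb R^2$, the projective transformation

$$p^c=\frac{p+c_1}{1+c_2\cdot(p+c_1)},\qquad q^c=\frac{q}{1+q\cdot c_1}+c_2$$

preserves incidence. Together with the gauge $(p,q)\mapsto(Zp,Z^{-T}q)$, it gives eight local coordinates on the projective group. Define $z(t,c)$ by $x_i=a_i\,p_i(t)^c$ and $y_j=b_j\,q_j(t)^c$, with zero vectors outside the first block. By Lemma 3.1, this is defined for $c$ in a ball independent of $\varepsilon$.

**Lemma 3.2 (The family of completions).** The family $z(t,c)$ is clean, and $M$ is the only completion of $M|_P$ of rank at most one.

*Proof.* The family fits the data by construction, and it has rank two because of the heavy elements. The frame points determine the gauge and $c$ smoothly, and the drivers then determine $t$. Hence the family is embedded, and $\dim\ker J\ge8+3$.

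In $P_1$, each point is paired with at most one heavy line. So each row outside the first block is sampled in at least three heavy columns, and these span $\mathbb R^2$. Its variation vanishes in $\ker J$. The same holds for columns.

In the first block, the linearized equations determine the variation of every join or meet from those of its parents. The frame points have eight degrees of freedom, and each driver point adds one. Thus $\dim\ker J=11$. Every element is incident with two distinct others, so $J_1$ and $J_2$ are injective.

Finally, the graph $P_0$ is connected and carries nonzero data, so it determines a rank-one completion on the first block. The samples just used force all other rows and columns to vanish. ∎

### 3.3 The Drift of the Construction

**Theorem 3.3 (Prescribed flows for matrices).** For every inward field $v$ and every $\mathrm{tol}>0$, there are a square nonnegative matrix $M$ of rank one and a sampling set $P$ such that

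1. $M$ is the only completion of $M|_P$ of rank at most one,
2. $P$ becomes regular when one entry is added,
3. the rank-two SALSA sweeps (1.1) simulate $v$ up to $\mathrm{tol}$.

*Proof.* We use the problem of Section 3.2, so only the last claim remains. We may assume $\mathrm{tol}<\min_{|t|=1}|v(t)\cdot t|$. We will choose the functions $S,T$, then a constant $L$, then $\varepsilon$, and finally $\delta$.

*1. The limit $\delta\to0$.* Let $G_p=\sum pp^T$ and $G_q=\sum qq^T$, summed over the transformed heavy elements. All heavy elements have $D$ samples, except that $p_*$ and $q_*$ have $D-1$. By (1.1), the force form therefore converges to

$$\bar\alpha=D\,d\Phi+\beta,\qquad\Phi=\tfrac12\log(\det G_p\det G_q),\qquad\beta=-p_*^TG_p^{-1}dp_*-q_*^TG_q^{-1}dq_*.\tag{3.2}$$

On $\ker J$ we have $B(\zeta,\xi)=\langle J_1\zeta_1,J_1\xi_1\rangle$. This is the symmetric form

$$\sum_{(i,j)\in P_0}a_i^2b_j^2\,(dp_i\cdot q_j)^2,\qquad\text{where }dp_i\cdot q_j=-p_i\cdot dq_j .$$

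Incidences within the frame have weight $a_i^2b_j^2=\delta^4$. Those between the frame and a driver have weight $\delta^6$. Both kinds vanish on $t$-directions, because one partner does not depend on $t$. The incidence within a driver pair has weight $\delta^8$, and all others have weight at most $\delta^{10}$. With respect to the eight projective directions and the three $t$-directions, we obtain

$$B=\begin{pmatrix}\delta^4(B_0+o(1))&\delta^8(B_1+o(1))\\\delta^8(B_1^T+o(1))&\delta^8(g+o(1))\end{pmatrix}.$$

The matrices $B_0(c)$, $B_1(t,c)$ and $g(t,c)$ depend only on the frame and the drivers.

The matrix $B_0$ is positive definite. Indeed, a null vector leaves each frame point at rest, since that point lies on two distinct frame lines, and an infinitesimal projective map that fixes a frame is zero. The matrix $g$ is diagonal and positive definite, because each driver point moves transversally to its driver line.

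Solving for the drift gives, uniformly on compact sets,

$$\delta^8V_t\to\bar V_t=-g^{-1}\bar\alpha_t,\qquad\delta^4V_c\to\bar V_c=-\big[B_0^{-1}(\bar\alpha_{\rm proj}+B_1\bar V_t)\big]_c.\tag{3.3}$$

*2. Choice of $S,T$.* By (3.1), replacing the heavy elements by exactly $\pm2Se_k$ and $\pm2Te_k$ changes $\bar\alpha$ by $O(\varepsilon^4)$. We make this replacement from now on. At $c=0$ we then have $G_p=8SS^T$ and $G_q=8TT^T$. With $\Omega=S^{-1}dS$ and $\Omega'=T^{-1}dT$,

$$\beta=-\tfrac12(\Omega_{11}+\Omega'_{11}),\qquad d\beta=\tfrac12(\Omega_{12}\wedge\Omega_{21}+\Omega'_{12}\wedge\Omega'_{21}).$$

The four off-diagonal directions show that $\beta$ is flexible at the identity of $SL_2\times SL_2$. Identifying one-forms with vectors, choose a polynomial $\eta$ with $|g(t,0)^{-1}\eta+v|\le\mathrm{tol}/4$ on $\mathbb B$. Lemma 2.4, applied in a chart, gives $S(t,\varepsilon)$ and $T(t,\varepsilon)$ of the kind required in Section 3.2, with

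$$\beta_t(t,0)=\varepsilon^2\eta+O(\varepsilon^3).\tag{3.4}$$

*3. The restoring force in $c$.* The function $\Phi$ is gauge invariant. It is constant on $c=0$ because $\det S=\det T=1$. It is even in $c$ because $(-p)^{-c}=-p^c$ and $(-q)^{-c}=-q^c$. Up to third-order terms,

$$
\begin{aligned}
p^c&=p+c_1-(c_2\cdot p)(p+c_1)-(c_1\cdot c_2)p+(c_2\cdot p)^2p,\\
q^c&=q+c_2-(c_1\cdot q)q+(c_1\cdot q)^2q .
\end{aligned}
$$

At $S=T=I$, summing over $\pm2e_1,\pm2e_2$ gives

$$
\begin{aligned}
\log\det G_p&=\log64+\tfrac12|c_1|^2-8\,c_1\cdot c_2+12|c_2|^2+O(|c|^4),\\
\log\det G_q&=\log64+12|c_1|^2-2\,c_1\cdot c_2+\tfrac12|c_2|^2+O(|c|^4).
\end{aligned}
$$

The sum of the quadratic parts, $c^T\Lambda c=\frac{25}2|c|^2-10\,c_1\cdot c_2$, is positive definite. Since $S-I$, $T-I$ and their $t$-derivatives are $O(\varepsilon)$, we conclude that

$$\partial_c\Phi=\Lambda c+O(\varepsilon|c|+|c|^3),\qquad\partial_t\Phi=O(\varepsilon|c|^2),\qquad\beta_t(t,c)-\beta_t(t,0)=O(\varepsilon|c|).\tag{3.5}$$

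*4. Conclusion.* Let $\psi_2=(D/L)^2c^T\Lambda c$, so that $|c|=O(L\varepsilon^2)$ on $K$. Equations (3.1)–(3.5) give, on $K$,

$$\bar V_t=-\varepsilon^2g(t,0)^{-1}\eta+O_L(\varepsilon^3),\qquad\bar V_c=-K_0D\Lambda c+O(1)+O_L(\varepsilon).$$

Here $K_0$ is the $c$-block of $B_0(0)^{-1}$, which is positive definite. The term $O(1)$ comes from $\beta$, and its bound does not depend on $L$.

Where $\psi_2=1$, the norm of $D\Lambda c$ is comparable to $L$. Hence

$$D\Lambda c\cdot\bar V_c\le-C_1L^2+C_2L+O_L(\varepsilon)$$

with $C_1>0$ and $C_2$ independent of $L$ and $\varepsilon$. Take $L$ large and then $\varepsilon$ small, so that this is negative and $|\varepsilon^{-2}\bar V_t-v|\le\mathrm{tol}/3$ on $K$. The latter also gives $t\cdot\bar V_t<0$ for $|t|=1$. By (3.3), the hypotheses of Lemma 2.2 hold for small $\delta$ with $\kappa=\varepsilon^2\delta^{-8}$. ∎

**Corollary 3.4 (One missing sample).** There is a uniquely completable rank-one problem on which rank-two SALSA has no cost function for any small $h>0$, although it has one for every $h>0$ once a single further entry is revealed. From a nonempty open set of starting points, and for every sequence of small parameters, the iterates stay bounded and at a positive distance from the target. They do not converge if $\sum h_k=\infty$.

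*Proof.* Combine Theorem 3.3 with Lemma 2.3 and Example 1.2. The second singular value is bounded below on $\overline{\mathcal W}$, while the target has rank one. ∎

### 3.4 Rank Adaption

The full algorithm in [5] carries additional *minor* singular values. Before each microstep it raises all singular values to at least $\sigma_{\min}$, a multiple of the residual. For slowly decreasing parameters, this does not let the iterates escape.

**Proposition 3.5 (Minor singular values).** Consider a problem from Theorem 3.3, and fix $C_0>0$ and $\lambda_1\in(\lambda,1)$. Let $h_0$ be small enough, let $\lambda_1h_k\le h_{k+1}\le h_k$, and let $A_0\in\mathcal W$ satisfy $\rho(A_0)\le h_0$. Run [5, Algorithm 1] with $\sigma_{\min}$ at most $C_0$ times the residual of an iterate from the current or the previous sweep. Before any microstep, singular triples after the second may be removed, and new ones of size at most $\sigma_{\min}$ may be added in arbitrary orthogonal directions.

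Then the rank-two truncations of the iterates form a sequence of $h_k$-steps, and all further singular values are $O(h_k)$.

*Proof.* Along a sequence of $h_k$-steps, Definition 1.3 gives $\rho(A_k)\le C_3h_k$ with $C_3=\max(1,C/(\lambda_1-\lambda))$. We argue by induction over the microsteps, assuming in addition that the previous microstep left trailing singular values of at most $h=h_k$. The relevant residuals are then $O(h)$. So is the diagonal matrix $\Sigma''$ of trailing singular values after the modifications.

In the update of row $i$, split the right singular vectors as $(Y',Y'')$ and the unknown as $(x',x'')$, where $x'\in\mathbb R^2$. Let $R$ be the new residual of this row, extended by zero outside $P$. The normal equation for $x''$ is

$$x''=-\frac{(\Sigma'')^2(Y'')^TR}{h\,d_i}=O(h\|R\|).$$

The equation for $x'$ is that of the rank-two microstep, with the data changed by $Y''x''$. The iTRIP holds uniformly near $\overline{\mathcal W}$. Hence the rank-two microstep moves the iterate by $O(h)$, and $x'$ differs from its result by $O(|x''|)$. It follows that $\|R\|=O(h+|x''|)$, and so $x''=O(h^2)$.

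The same argument applies to the columns. After either microstep, the iterate is thus within $O(h^2)$ of the corresponding rank-two result. So is its rank-two truncation, and its trailing singular values are $O(h^2)$. The constants do not depend on $k$. For small $h_0$, these errors are below $\min(\vartheta,\lambda_1)h$, which closes the induction. ∎

## 4 Generalization to Tensors

For matrices there is a simple repair: if all $d_i$ and $d'_j$ in (1.1) are replaced by one constant, the argument of Example 1.2 applies to every sampling set. We now show that this kind of repair fails for order three.

### 4.1 Local Filter Methods

We write $A_{ijl}=x_i^TN_jy_l$ with $x_i,y_l\in\mathbb R^2$ and $N_j\in\mathbb R^{2\times2}$, and call these *rows*, *slices* and *columns*. Let $\Gamma=\operatorname{diag}(\gamma)$ and $\Theta=\operatorname{diag}(\theta)$ contain the TT-singular values of the current iterate. In each microstep, the interface matrices $\mathcal L,\mathcal R$ are taken to consist of singular vectors.

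For $n\times n\times n$ tensors and $h=2\omega^2/(3n^2)$, the first and third microsteps of SALSA have the penalties of (1.1). The second has the penalty

$$\frac{\omega^2}{3n}\sum_{(i,j,l)\in P}\Big(\|\Gamma^{-1}\tilde N_j\mathcal R_{:,l}\|^2+\|\mathcal L_{i,:}\tilde N_j\Theta^{-1}\|^2\Big)+O(\omega^4),\tag{4.1}$$

see [5, Theorem 5.6 and Lemma 7.1]. We also consider the following general class.

**Definition 4.1 (Local filter method).** Given smooth positive functions $w_1,w_2,w_3$ of positive arguments, a *local filter method* uses, at every rank, the penalties

$$h\sum_{i,a}w_1(\gamma_a)\,\tilde x_{i,a}^2,\qquad h\sum_{j,a,b}w_2(\gamma_a,\theta_b)\,(\tilde N_j)_{ab}^2,\qquad h\sum_{l,b}w_3(\theta_b)\,\tilde y_{l,b}^2 .$$

We also allow the variant in which each term is multiplied by the number of samples that contain its index $i$, $j$ or $l$.

To leading order in $\omega$ and up to constant factors, the filter of [5, Corollary 5.8] has $w_1=\gamma^{-2}$, $w_2=\gamma^{-2}+\theta^{-2}$ and $w_3=\theta^{-2}$.

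Local filter methods fit Section 2, also at repeated singular values. In arbitrary orthonormal interface bases, the middle penalty is given by the matrix function $w_2(\Gamma\otimes I,I\otimes\Theta)$, where $\Gamma^2,\Theta^2$ are Gram matrices. Writing $w_2$ locally as a Fourier integral shows that this is smooth. The other two penalties are analogous.

We will use one family of $2\times4\times2$ tensors. Fix positive numbers with $\theta_1^2+\theta_2^2=2\gamma^2$. For small symmetric traceless $2\times2$ matrices $U,E$, put

$$W_1=(\tfrac12\theta_1^2I+U)^{1/2},\qquad W_2=(\tfrac12\theta_2^2I-U)^{1/2},$$

$$X=e^E,\qquad N_{(a,b)}=X^{-1}W_be_ae_b^T\quad(a,b\in\{1,2\}),\qquad Y=I.\tag{4.2}$$

The two matrices $A_{:,:,b}$ have disjoint supports, on which they equal $W_b$. The TT-singular values are therefore $(\gamma,\gamma)$ and $(\theta_1,\theta_2)$ for all $U,E$.

**Lemma 4.2 (Stability forces unequal weights).** Suppose that, for some $h>0$, the middle microstep of a local filter method is stable for all fully sampled $2\times4\times2$ targets. Then

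$$w_2(\gamma,\theta_1)\ne w_2(\gamma,\theta_2)\quad\text{for some positive }\gamma,\theta_1,\theta_2\text{ with }\theta_1^2+\theta_2^2=2\gamma^2.\tag{4.3}$$

*Proof.* Assume the contrary. Take (4.2) with $U=E=0$ and $\gamma=1$, and a target with $M_{:,:,2}\neq0$. The middle microstep returns

$$A^+_{:,:,2}=\frac{M_{:,:,2}}{1+h\,w_2(1,\theta_2)},$$

with $4h$ in place of $h$ in the variant. As $\theta_2\to0$, we have $w_2(1,\theta_2)=w_2(1,\theta_1)\to w_2(1,\sqrt2)$, so this has a nonzero limit. The limiting iterate has TT-rank $(2,1)$, and its update has $A^+_{:,:,2}=0$. This contradicts continuity. ∎

The $2\times4\times2$ cores will be the heavy part of a larger problem. Suppose that no sample contains two heavy indices. Suppose also that each heavy row and column has two samples and each heavy slice has four. For SALSA, we give the first heavy row and the first heavy column a third sample. Let $\bar\alpha$ be the force form on the heavy cores when all other rows, slices and columns are zero. The formulas below and Definition 4.1 show that it does not depend on the rest of the problem.

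**Lemma 4.3 (Flexibility).** For SALSA, and for every local filter method with (4.3), the form $\bar\alpha$ is flexible at some cores of TT-rank $(2,2)$ all of whose entries are nonzero.

*Proof.* Start at (4.2) with $U=E=0$. In both cases $\bar\alpha\ne0$, since it is positive on the direction that scales $X$.

For SALSA, the leading term of (4.1) vanishes at the current cores, because no sample has two heavy indices. As it is semidefinite, it contributes no force. With $S=X^T$, $T=Y^T$ and $\Omega,\Omega'$ as before,

$$\bar\alpha=2\,d\log|\det S\det T|+\Omega_{11}+\Omega'_{11}.$$

The off-diagonal directions show flexibility, as in Theorem 3.3.

For a filter method, absorb the sample counts into the $w_\mu$ and restrict $\bar\alpha$ to the family (4.2). With $\Xi=dX\,X^{-1}$, the restriction is

$$w_1(\gamma)\sum_b\langle W_b,\Xi W_b\rangle+\sum_bw_2(\gamma,\theta_b)\langle W_b,dW_b-\Xi W_b\rangle=\big(w_2(\gamma,\theta_2)-w_2(\gamma,\theta_1)\big)\operatorname{tr}(U\Xi).$$

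Here we used that $\operatorname{tr}\Xi=0$ and that $\|W_b\|_F$ is constant. At $U=E=0$, this form vanishes and its differential is a nonzero multiple of $\operatorname{tr}(dU\wedge dE)$. That is nondegenerate in the four variables $(U,E)$.

Finally, $\bar\alpha$ is gauge invariant, and a generic gauge transformation makes all entries nonzero. ∎

### 4.2 Prescribed Flows for Tensors

**Theorem 4.4 (Prescribed flows for tensors).** Consider SALSA, or a local filter method with (4.3), in particular any stable one. For every inward field $v$ and every $\mathrm{tol}>0$, there are a tensor $M\in\mathbb R^{n\times n\times n}$ of TT-rank $(2,2)$ and a sampling set on which the sweeps $\mu=1,2,3$ at rank $(2,2)$ simulate $v$ up to $\mathrm{tol}$. For each such method there is therefore a problem on which both conclusions of Lemma 2.3 hold.

The samples constructed below do not determine $M$ among the tensors of its rank.

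*Proof.* We build a list of rows, slices and columns depending on $|t|\le2$. A sample is a triple $(x,N,y)$ from the list whose value $x^TNy$ does not depend on $t$. Write $p[a]=(1,a)^T$ for rows and $q[a]=(-a,1)^T$ for columns.

*1. Anchors and drivers.* The *anchors* are the rows $e_1,e_2$, the slice $I$ and the columns $e_1,e_2$, with all four samples. Their linearized equations leave exactly the eight gauge directions. Samples with anchors can prescribe any entry of a new element to be any constant.

A row $p[a]$ determines the column $y=q[a]$ through $e_2^TIy=1$ and $p[a]^TIy=0$. The *drivers* are the rows $p[t_k]$, introduced with the single sample $p[t_k]^TIe_1=1$, and the columns $q[t_k]$ which they determine.

*2. Arithmetic.* A row $p[a]$ determines the slices

$$N=\begin{pmatrix}1&-a\\0&1\end{pmatrix}\qquad\text{and}\qquad N=\begin{pmatrix}a&0\\0&1\end{pmatrix}.$$

We prescribe their three constant entries, and add the sample $p[a]^TNe_2=0$ or $p[a]^TNq[1]=0$, respectively. The samples $x^TIe_1=1$ and $x^TNq[b]=0$ then determine $x=p[a+b]$ or $x=p[ab]$. All these linear systems are nonsingular for all $a,b$. We can thus construct $p[f]$ and $q[f]$ for every polynomial $f(t)$.

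*3. Heavy cores.* As before, assume $\mathrm{tol}<\min_{|t|=1}|v(t)\cdot t|$. Choose a polynomial $\eta$ close to $-v$. By Lemmas 4.3 and 2.4, for small $\varepsilon$ there are heavy cores $\phi_\varepsilon(t)$ without zero entries such that

$$|\varepsilon^{-2}\phi_\varepsilon^*\bar\alpha+v|<\mathrm{tol}/3\quad\text{on }\mathbb B.\tag{4.4}$$

A vector $s\in\mathbb R^2$ with $s_2\ne0$ is the unique solution of $p[a_m]\cdot s=m$ for $m=0,1$, where $a_m=(m-s_1)/s_2$. If $s_1\ne0$, it is likewise the unique solution of $q[b_m]\cdot s=m$, where $b_m=(s_2-m)/s_1$. Accordingly, we determine

- each heavy column $y$ by two samples $(p[a_m],I,y)$,
- the $k$-th column of each heavy slice $N$ by two samples $(p[a_m],N,e_k)$,
- each heavy row $x$ by two samples $(x,I,q[b_m])$.

We replace the smooth functions $a_m(t),b_m(t)$ by polynomials close in $C^1$, and construct new rows and columns for them by step 2. This changes $\phi_\varepsilon$ arbitrarily little in $C^1$, so (4.4) persists. For SALSA, the two third samples repeat an existing equation with a second copy of $q[b_0]$ or $p[a_0]$. We add constant elements to make the mode sizes equal.

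*4. Weights.* Call all elements other than the heavy ones, the anchors and the drivers *light*. Multiply the anchors by $\delta$, the drivers by $\delta^2$ and the light elements by $\delta^6$. Call the result $z(t)$, and let $M=\tau(z(0))$.

The anchors determine the gauge, and the drivers then determine $t$. All other elements solve nonsingular linear systems. Hence the family is embedded and $\dim\ker J=8+3$. Each element is determined by its samples when the other two cores are fixed; for a driver row this holds because $e_1$ and $q[t_k]$ are independent. So the family is clean.

*5. The drift.* As $\delta\to0$, the force form stays bounded and its $t$-component tends to $\phi_\varepsilon^*\bar\alpha$.

The anchor samples enter $B$ with weight $\delta^6$, and the samples with one driver and two anchors with weight $\delta^8$. On both kinds, every $J_\mu\zeta_\mu$ vanishes for a $t$-direction $\zeta$. On the sample $(p[t_k],I,q[t_k])$, the three values $J_\mu\zeta_\mu$ are $\delta^5(\dot t_k,0,-\dot t_k)$. All other samples contain a light element and have weight $O(\delta^{12})$. With respect to the gauge directions and the $t$-directions, therefore,

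$$B=\begin{pmatrix}\delta^6(B_0+o(1))&O(\delta^{10})\\O(\delta^{10})&\delta^{10}(I+o(1))\end{pmatrix}.$$

The matrix $B_0$ is invertible by (2.1), applied to the anchor samples. Hence $\delta^{10}V\to-\phi_\varepsilon^*\bar\alpha$ uniformly on $\mathbb B$. By (4.4), Lemma 2.2 applies for small $\delta$ with $\kappa=\varepsilon^2\delta^{-10}$. ∎

## 5 Conclusions

Stability, the iTRIP, bounded iterates and exact data together do not imply that SALSA has a cost function or that it converges. For matrices, one sample separates a descent method from an iteration that follows an arbitrary three-dimensional flow. For order three, no stable local filter method has a cost function on all problems. A general descent theorem thus requires leaving this class, for instance by using the singular values of all matricizations in each microstep, as in [8].

These are worst-case results. The targets are highly coherent, the admissible parameters depend on the problem, and we do not show that the default initialization of [5] reaches the trapping set. For a geometric decay of $\omega$, the sum $\sum h_k$ is finite, so Corollary 3.4 then gives failure of recovery rather than failure of convergence. Whether SALSA converges for incoherent targets under random sampling is not decided here.

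## References

1. G. P. Andrade, R. Frongillo, G. Piliouras: Learning in matrix games can be arbitrarily complex. COLT (2021)
2. L. Berman, S. Lundqvist, B. Schulze, B. Servatius, H. Servatius, K. Stokes, W. Whiteley: Projective rigidity of point-line configurations in the plane. arXiv:2407.17836
3. M. Fazel, H. Hindi, S. Boyd: Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. American Control Conference (2003)
4. N. Fenichel: Geometric singular perturbation theory for ordinary differential equations. J. Differential Equations 31 (1979)
5. L. Grasedyck, S. Krämer: Stable ALS approximation in the TT-format for rank-adaptive tensor completion. Numer. Math. 143 (2019); arXiv:1701.08045
6. S. Holtz, T. Rohwedder, R. Schneider: On manifolds of tensors of fixed TT-rank. Numer. Math. 120 (2012)
7. G. S. Katzenberger: Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab. 19 (1991)
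8. S. Krämer: Asymptotic log-det sum-of-ranks minimization via tensor (alternating) iteratively reweighted least squares. arXiv:2106.15201
9. Z. Li, T. Wang, S. Arora: What happens after SGD reaches zero loss? A mathematical framework. ICLR (2022)
10. N. E. Mnëv: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. Lecture Notes in Math. 1346 (1988)
11. K. Mohan, M. Fazel: Iterative reweighted algorithms for matrix rank minimization. J. Mach. Learn. Res. 13 (2012)
12. M. J. D. Powell: On search directions for minimization algorithms. Math. Programming 4 (1973)
13. N. Razin, N. Cohen: Implicit regularization in deep learning may not be explainable by norms. arXiv:2005.06398
14. T. Rohwedder, A. Uschmajew: On local convergence of alternating schemes for optimization of convex problems in the tensor train format. SIAM J. Numer. Anal. 51 (2013)
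15. T. Tao: On the universality of potential well dynamics. Dyn. Partial Differ. Equ. 14 (2017)
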